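# Adam Optimization with Nonlinear Dependent Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch selection for Adam (Kim & Oh, 2025) draws mini-batches by dependent rounding, which preserves marginals while fixing one linear statistic, the batch size. The statistic behind Adam's non-convergence, the squared gradient, is nonlinear. We show that rounding can fix such statistics too: every point of a polytope is the mean of a random point of its $k$-skeleton on which $k$ prescribed continuous functions are constant. An antithetic version of this theorem determines the batch size at which selection and weighting alone repair Adam. Suppose Adam keeps second moments for $B_1$ single coordinates and $B_2$ larger blocks, and receives an unbiased weighted average of $K$ sample gradients. Then it can be made to converge on all smooth problems with bounded gradients, for all decay rates, if and only if
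$$K\ \ge\ K^*:=B_2+\lceil B_1/2\rceil+1 .$$
At $K^*$, a sampler with semi-bandit feedback attains the rate $O(\log T/\sqrt T)$. Below $K^*$, even a fully informed sampler fails on a convex problem.

## 1 Introduction

Adam (Kingma & Ba, 2015) divides an average of gradients by the root of an average of their squares. Both averages come from the same batches, so unbiased gradients can produce a biased update, and Adam can diverge (Reddi et al., 2018; Zhou et al., 2019).

Liu et al. (2020) let a bandit choose Adam's samples. Kim & Oh (2025) observed that the analysis of this method inherits the convergence problem. Their algorithm, AdamCB, learns inclusion probabilities and converts them into a batch with `DepRound`. To obtain convergence, however, it changes the optimizer: the second moment becomes a running maximum, and the momentum decays to zero.

This leaves a degree of freedom unused. Inclusion probabilities say little about which samples appear together, and `DepRound` uses that freedom only to fix the size of the batch. *Can rounding fix the second moment instead, and how large must the batch be for this to make unmodified Adam converge?*

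We answer both parts, allowing the weight of a sample to depend on the batch that contains it.

- **Nonlinear rounding (Theorem 1).** Any $k$ continuous statistics of a batch can be made deterministic without introducing bias, leaving at most $k+1$ samples fractionally selected. Linear statistics already require this many.
- **Convergence at $K^*$ (Theorem 2).** Our method, *Adam with Nonlinear Rounding* (AdamNR), leaves Adam's update unchanged and converges for all $\beta_1,\beta_2\in[0,1)$. For standard Adam in dimension $d$, $K^*=\lceil d/2\rceil+1$. With one second moment per layer, $K^*$ is the number of layers plus one, however large the layers and the dataset are.
- **Divergence below $K^*$ (Theorem 3).** The matching lower bound covers every history-dependent sampler, including those that know all losses and hyperparameters.

## 2 Preliminaries

### 2.1 Notations

For $w\in\mathbb R^n_+$, let $|w|=\sum_iw_i$. A *table* is a list $a=(a_1,\dots,a_n)$ of vectors in $\mathbb R^d$. We write $a(w)=\sum_iw_ia_i$ and $\bar a=a(\mathbf 1/n)$. The $k$-skeleton of a polytope is the union of its faces of dimension at most $k$. Inclusion probabilities for $K$ samples form the polytope $\mathcal P_K=\{p\in[0,1]^n:|p|=K\}$.

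### 2.2 Objective Function and Mini-Batches

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. A *batch* is a vector $w\in\mathbb R^n_+$, and its *size* is its number of nonzero entries. At step $t$ the optimizer receives $g_t=\sum_iw_{t,i}\nabla f_i(\theta_t)$.

Let $0<W_0\le1\le W$. A *$(K,W_0,W)$-sampler* is any rule that produces batches of size at most $K$ with
$$\mathbb E[w_t\mid\text{past}]=\mathbf 1/n,\qquad W_0\le|w_t|\le W .$$
It is *normalized* if $W_0=W=1$, so that $g_t$ is a weighted average. A *design* is a finitely supported law of one batch with mean $\mathbf 1/n$.

Uniform sampling is normalized. Applying `DepRound` to $p\in\mathcal P_K$ with $p_i\ge K\gamma/n$, and weighting each selected sample by $1/(np_i)$, gives a $(K,K/n,1/\gamma)$-sampler. This is the sampler of Kim & Oh, up to a constant factor $1/K$ in their estimator.

### 2.3 Blockwise Adam

Partition the coordinates into $B$ blocks. Of these, $B_1$ are *scalar* (one coordinate) and $B_2$ are *wide* (at least two). Write $x^b$ for the part of $x$ in block $b$. Starting from $m_0=0$ and $v_0=0$, Adam computes
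$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t^b=\beta_2v^b_{t-1}+(1-\beta_2)\|g_t^b\|^2,
$$
$$
u_t^b=\frac{m_t^b}{\sqrt{v_t^b}+\epsilon},\qquad \theta_{t+1}=\theta_t-\alpha_tu_t .
$$
Here $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$ are fixed, and $\alpha_t=\alpha/\sqrt t$. Standard Adam has $B_1=d$ and $B_2=0$. Wide blocks are used, up to a constant normalization per block, in Adam-mini (Zhang et al., 2025). Bias correction changes $u_t$ by an exponentially small amount and affects none of our conclusions, so we omit it.

Put $\kappa=B_1+2B_2$. Then $K\ge K^*$ is equivalent to $2K\ge\kappa+2$.

### 2.4 Related Work

**Convergence of Adam.** Counterexamples exist for all decay rates (Reddi et al., 2018; Heilman & Mohanty, 2026). Under uniform sampling no batch-size threshold exists, since even $K=n-1$ can fail (Wang & Klabjan, 2022). For $\beta_2$ above a problem-dependent level, Adam reaches a neighborhood of the critical points (Zhang et al., 2022; 2026). Vanishing error has been obtained by tying $\beta_2$ or $K$ to the horizon (Défossez et al., 2022; Zaheer et al., 2018), or by adding control variates (Wang & Klabjan, 2022).

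Dereich & Jentzen (2024) introduced the stationary mean update that we analyze. For a class of quadratics, Dereich et al. (2025) showed that Adam finds the minimizer at every batch size exactly when the data are symmetric. The usefulness of symmetry is their observation. Here the sampler creates the symmetry for arbitrary data.

**Rounding under constraints.** `DepRound` (Gandhi et al., 2006) and the cube method (Deville & Tillé, 2004) preserve linear statistics. The closest nonlinear result we know is the Borsuk–Ulam-type theorem of Simon, Spież & Toruńczyk (1995), which gives Theorem 1 for polytopes of dimension $k+1$. We need arbitrarily large codimension.

Hollender et al. (2025) and Dupré la Tour & Fujii (2025) equalize non-additive functions over the $r$ parts of a fractional partition, for prime or prime-power $r$. That corresponds to the uniform marginals $1/r$. Theorem 1 allows every mean and every polytope, with the optimal face dimension.

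## 3 Proposed Algorithm: AdamNR

### 3.1 AdamNR Algorithm

Call a design *balanced* for a table $a$ if every block $b$ satisfies one of the following:

1. $\|a(w)^b\|$ is almost surely constant.
2. The block is scalar, and $a(w)^b$ is distributed symmetrically about $\bar a^b$.

> **Algorithm 1: AdamNR**
>
> Initialize $a_i\leftarrow0$ for all $i$, and $s\leftarrow1$. Repeat the following *phase*:
> 1. Set $\tau\leftarrow\lceil s^{1/4}\rceil$ and choose a design balanced for $a$.
> 2. For $t=s,\dots,s+\tau-1$, draw $w_t$ independently from this design, compute $g_t$, and take an Adam step.
> 3. Replace each $a_i$ by the latest computed gradient of $f_i$, if there is one. Set $s\leftarrow s+\tau$.

The sampler observes only the gradients of selected samples. It stores them as SAG does (Schmidt et al., 2017), but the stored vectors only determine weights and are never added to $g_t$. Phases are needed because a balanced design may depend discontinuously on the table.

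### 3.2 Batch Selection: Nonlinear Dependent Rounding

**Theorem 1 (Nonlinear rounding).** *Let $\mathcal P\subset\mathbb R^n$ be a polytope, let $p\in\mathcal P$, and let $\Phi:\mathcal P\to\mathbb R^k$ be continuous. There is a finitely supported random point $z$ in the $k$-skeleton of $\mathcal P$ such that $\mathbb Ez=p$ and $\Phi(z)$ is constant.*

**Discussion of Theorem 1.** The dimension $k$ is optimal: if $\mathcal P$ is a $k$-simplex and $\Phi$ is affine and injective, then $z=p$. For nonlinear $\Phi$, the constant usually differs from $\Phi(p)$. Thus it cannot be reached by preserving $\Phi$ step by step, as linear rounding does.

On the simplex, the theorem says that an unbiased average of $k+1$ samples can fix any $k$ statistics. For example, two samples suffice to make the gradient norm deterministic in any dimension.

On $\mathcal P_K$, a point with $r\ge2$ fractional coordinates lies in the relative interior of a face of dimension $r-1$. Hence $z$ has at most $k+1$ fractional coordinates.

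Theorem 1 gives balanced designs of size $B+1$. Drawing batches in antithetic pairs halves the cost of the scalar blocks, which yields our first key lemma.

**Lemma 1 (Balanced designs).** *Let $a$ be any table.*

*(a) There is a normalized balanced design of size at most $K^*$.*

*(b) Let $p\in\mathcal P_K$ satisfy $p_i\ge K\gamma/n>0$. There is a balanced design of size at most $K+B$, with $K/n\le|w|\le1/\gamma$, in which all but at most $B+1$ selected samples have weight $1/(np_i)$.*

Part (b) can replace `DepRound` behind any bandit that supplies $p$ once per phase. Both results are proved in Appendix B.

### 3.3 Explicit Batch Selection for Standard Adam

When all blocks are scalar, linear algebra suffices. Let $K=\lceil d/2\rceil+1$, so that $d+1\le2K-1$.

> **Algorithm 2: Batch-Selection for standard Adam**
> 1. Set $z\leftarrow\mathbf 1/n$. While $z$ has more than $d+1$ nonzero entries:
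>    - Choose $q\ne0$, supported on $d+2$ of them, with $\sum_iq_i=0$ and $\sum_iq_ia_i=0$.
>    - Let $\lambda_\pm$ be maximal subject to $z\pm\lambda_\pm q\ge0$.
>    - Move to $z+\lambda_+q$ with probability $\lambda_-/(\lambda_++\lambda_-)$, and otherwise to $z-\lambda_-q$.
> 2. Sort the nonzero entries as $z_{(1)}\ge\dots\ge z_{(2K-1)}$, padding with zeros. Put the even positions in $x$ and the odd positions other than the first in $x'$. Divide $z_{(1)}$ between them so that $|x|=|x'|=1/2$.
> 3. Return $2x$ or $2x'$ with equal probability.

Step 1 is the flight phase of the cube method. It preserves $\mathbb Ez$, $|z|$ and $a(z)$, and takes $O(nd^3)$ arithmetic operations. Step 2 is possible because $0\le\sum_j(z_{(2j)}-z_{(2j+1)})\le z_{(1)}$. The output has size at most $K$, and $a(w)=\bar a\pm(a(x)-a(x'))$ with a fair sign. The design is therefore balanced.

## 4 Convergence Analysis

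**Assumption 1 (Bounded gradient).** $\|\nabla f_i(\theta)\|\le L$ for all $i$ and $\theta$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $H$-Lipschitz, and $f_*=\inf f>-\infty$.

**Discussion of Assumptions.** Kim & Oh also assume bounded gradients. We use smoothness in place of their convexity and bounded iterates, because it keeps the table accurate.

### 4.1 Convergence Rate of AdamNR

**Theorem 2 (Convergence).** *Under Assumptions 1–2, run Algorithm 1 with balanced designs satisfying $|w|\le W$. For all $\beta_1,\beta_2\in[0,1)$, all $\alpha,\epsilon>0$ and all $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le C\,\frac{f(\theta_1)-f_*+n+\log T}{\sqrt T},
$$
*where $C$ depends only on $\alpha,\beta_1,\beta_2,\epsilon,L,H,W$. In particular, a normalized sampler of size $K^*$ attains this rate.*

**Discussion of Theorem 2.** There is no error floor and no condition linking $\beta_1$, $\beta_2$ and $n$. If $f$ is convex and the iterates stay within bounded distance of a minimizer, Cauchy–Schwarz bounds the cumulative regret by $O(T^{3/4}\sqrt{n+\log T})=o(T)$.

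### 4.2 Proof Sketch of Theorem 2

Let $G=WL$, which bounds $\|g_t\|$. For a bounded sequence $x=(x_0,x_1,\dots)$ in $\mathbb R^d$, define
$$
m(x)=(1-\beta_1)\sum_{j\ge0}\beta_1^jx_j,\qquad r^b(x)=\Big((1-\beta_2)\sum_{j\ge0}\beta_2^j\|x_j^b\|^2\Big)^{1/2},\qquad U(x)^b=\frac{m(x)^b}{r^b(x)+\epsilon}.
$$
Then $u_t=U(g_t,\dots,g_1,0,\dots)$. Under a balanced design, the mean of this update is a preconditioned gradient.

**Lemma 2 (Mean update).** *Let $\|a_i\|\le L$ for all $i$. Let $x_j=a(w_j)$, where the $w_j$ are independent draws from a balanced design with $|w|\le W$. Then $\mathbb EU(x)=\Lambda\bar a$ for a diagonal matrix $\Lambda$ with entries in $[\epsilon/(G+\epsilon)^2,\,1/\epsilon]$.*

Consider a phase that starts at $s$ and has length $\tau$. Let $\mathbb E_s$ denote expectation given the history before it, and put
$$A_s=\sum_{t=s}^{s+\tau-1}\alpha_t,\qquad e_s^2=\frac1n\sum_i\|a_i-\nabla f_i(\theta_s)\|^2 .$$

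**Lemma 3 (One phase).** *There are constants $c,C>0$, with the dependence stated in Theorem 2, such that*
$$
\mathbb E_sf(\theta_{s+\tau})\le f(\theta_s)-cA_s\|\nabla f(\theta_s)\|^2+CA_s(A_s^2+e_s^2),\qquad \mathbb Ee_s^2\le C\min\{1,n^2/s\}.
$$

The length $s^{1/4}$ balances two errors: Adam's memory of earlier designs, and the movement of $\theta$ within the phase. Summing Lemma 3 over the phases proves the theorem. Appendix C gives the details.

### 4.3 Optimality of the Batch Size

Say that Adam *diverges* if, for every $\theta_1$ and $\alpha>0$, we have $\mathbb Ef(\theta_t)\to\infty$ and $\liminf_t\mathbb E\|\nabla f(\theta_t)\|^2>0$.

**Theorem 3 (Divergence).** *Fix the blocks and $\epsilon>0$. Suppose that either*

*(i) $2K\le\kappa$ and $n>2K$, with $W_0,W$ arbitrary; or*

*(ii) $2K=\kappa+1$, $n>2\kappa$ and $W_0=W=1$.*

*Then there are convex losses $f_1,\dots,f_n$ and a number $\beta_0>0$ with the following properties. The losses satisfy Assumptions 1–2, and $f$ has a unique minimizer. For all $\beta_1,\beta_2\in[0,\beta_0]$, Adam diverges under every $(K,W_0,W)$-sampler.*

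**Discussion of Theorem 3.** The two cases cover every $K<K^*$, so $K^*$ is the exact threshold for normalized samplers. Letting the total weight vary in a fixed interval does not lower the threshold when $B_1$ is even, and lowers it by at most one when $B_1$ is odd.

For standard Adam with even $d$, the threshold is exactly $\min\{\lceil n/2\rceil,\ d/2+1\}$ for each individual $n$. Necessity is case (i). For sufficiency when $2K\ge n$, divide $\mathbf 1/n$ into two halves of equal mass and size at most $K$, and apply step 3 of Algorithm 2.

Theorem 3 uses small decay rates, but the obstruction persists at large ones.

**Proposition 4.** *(a) In the problem of Theorem 3, hold $\theta$ at the minimizer and draw batches independently from any fixed design obeying the same bounds. For every $\beta_1,\beta_2\in[0,1)$, we have $\lim_t\mathbb Eu_t\neq0$ for all but countably many values of Adam's parameter $\epsilon$.*

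*(b) Let $\nu=\beta_1/\sqrt{\beta_2}<1$, $\epsilon>0$, $n\ge2B$ and $K<(1-\nu)(1-\beta_2)B/(14W)$. On some convex problem satisfying Assumptions 1–2, Adam diverges under every $(K,W_0,W)$-sampler.*

### 4.4 Comparisons with Earlier Guarantees

| Result | Update | Batches | Decay rates | Outcome |
|---|---|---|---|---|
| Kim & Oh (2025) | modified | bandit | $\beta_{1,t}\to0$ | convex regret bound |
| Défossez et al. (2022) | Adam | i.i.d. | $\beta_2=1-1/T$ | vanishing error |
| Zhang et al. (2026) | Adam | uniform | $\beta_2$ large, depending on $n$ | neighborhood in general |
| Wang & Klabjan (2022) | Adam | uniform, $K=n-1$ | fixed | can diverge |
| **Theorem 2** | Adam | balanced, $K=K^*$ | any fixed values | vanishing error |
| **Theorem 3** | Adam | any normalized sampler, $K<K^*$ | small | can diverge |

## 5 Limitations

These results concern what batch selection can achieve, and we report no experiments. The table uses $O(nd)$ memory, which would also suffice for control variates if one were willing to add stored gradients to $g_t$.

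For wide blocks, the design depends only on the table, but we have no polynomial-time method for finding it. For standard Adam the method is explicit, but the necessary batch is large. Our constant grows polynomially in $1/\epsilon$, unlike that of Zhang et al. (2026). Finally, for a sampler tuned to one pair with $\beta_1<\sqrt{\beta_2}$, we determine the order $\Theta(B)$ of the threshold but not its exact value.

# Appendix

## A Auxiliary Lemmas

**Lemma 5 (Separation).** *Let $Z$ be a nonempty compact metric space, let $\pi:Z\to\mathbb R^n$ and $\Phi:Z\to\mathbb R^k$ be continuous, and let $p\in\mathbb R^n$. Suppose that no finitely supported random $z\in Z$ has $\mathbb E\pi(z)=p$ and $\Phi(z)$ constant. Then there are a smooth $h:\mathbb R^k\to\mathbb R^n$ and $\delta>0$ with*
$$\langle h(\Phi(z)),\pi(z)-p\rangle\ge\delta\qquad\text{for all }z\in Z.\tag{1}$$

*Proof.* For each $y$, the convex hull of $\pi(\Phi^{-1}(y))$ is compact, possibly empty, and does not contain $p$. Hence some $h_y$ satisfies $\langle h_y,\pi(z)-p\rangle>0$ on $\Phi^{-1}(y)$.

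The compact set $\Phi(\{z:\langle h_y,\pi(z)-p\rangle\le0\})$ misses $y$. Let $V_y$ be its complement. Combine the vectors $h_y$ by a smooth partition of unity subordinate to the open cover $\{V_y\}$. For the resulting $h$, the left side of (1) is positive and continuous on the compact set $Z$. ∎

The next lemma combines the theorems of Brouwer and Borsuk–Ulam. Its proof is the standard parity argument (cf. Matoušek, 2003, §2.2).

**Lemma 6.** *Let $Q=[-R,R]^k$. Let $F:Q\times S^\ell\to\operatorname{int}Q$ and $F':Q\times S^\ell\to\mathbb R^\ell$ be continuous, with $F(y,-u)=F(y,u)$ and $F'(y,-u)=-F'(y,u)$. Then some $(y,u)$ has $F(y,u)=y$ and $F'(y,u)=0$.*

*Proof.* Consider maps to $\mathbb R^k\times\mathbb R^\ell$ whose first component is even in $u$ and whose second is odd. They are the sections of a vector bundle of rank $k+\ell$ over $Q\times\mathbb{RP}^\ell$.

The section $\Gamma_0=(y,u_1,\dots,u_\ell)$ has exactly one zero, and this zero is nondegenerate. Put $\Gamma_1=(y-F,F')$. The first component of $(1-\lambda)\Gamma_0+\lambda\Gamma_1$ is $y-\lambda F$, which is nonzero for $y\in\partial Q$ and $\lambda\in[0,1]$.

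Suppose $\Gamma_1$ has no zero. Perturb the homotopy slightly, keeping it fixed at $\lambda=0$, so that it is smooth and transverse to the zero section. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎

**Lemma 7.** *Let $\rho=\max\{\beta_1,\sqrt{\beta_2}\}$. For sequences whose terms have norm at most $G$,*
$$\|U(x)\|\le\frac G\epsilon,\qquad\|U(x)-U(x')\|\le\Big(\frac1\epsilon+\frac G{\epsilon^2}\Big)\sum_{j\ge0}\rho^j\|x_j-x_j'\| .$$

*Proof.* We have $\|m(x)\|\le G$, which gives the first bound. It also gives
$$\|U(x)-U(x')\|\le\epsilon^{-1}\|m(x-x')\|+G\epsilon^{-2}\max_b|r^b(x)-r^b(x')| .$$
Each $r^b$ is a seminorm, so $|r^b(x)-r^b(x')|\le r^b(x-x')\le\sum_j\beta_2^{j/2}\|x_j-x'_j\|$. ∎

## B Proofs for Batch Selection

### B.1 Proof for Theorem 1

Suppose the conclusion fails. Apply Lemma 5 to the $k$-skeleton $Z$ with $\pi(z)=z$, obtaining $h$ and $\delta$.

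For a face $F$ of dimension greater than $k$, let $F^\perp$ be the space of vectors $q$ for which $\langle q,\cdot\rangle$ is constant on $F$. Its dimension is at most $n-k-1$. The set $\{q-h(y):q\in F^\perp,\ y\in\mathbb R^k\}$ is therefore a smooth image of a space of dimension less than $n$, and has measure zero.

Choose $\xi$ outside these finitely many null sets, so small that $|\langle\xi,z-p\rangle|<\delta$ on $\mathcal P$. Put $\tilde h=h+\xi$. Then no $\langle\tilde h(y),\cdot\rangle$ is constant on a face of dimension greater than $k$.

By Brouwer's theorem, the map $z\mapsto\operatorname{Proj}_{\mathcal P}\big(z-\tilde h(\Phi(z))\big)$ has a fixed point $z^*$. This point minimizes $\langle\tilde h(\Phi(z^*)),\cdot\rangle$ over $\mathcal P$. The minimizers form a face on which this functional is constant, so that face has dimension at most $k$. Thus $z^*\in Z$, and (1) gives $\langle\tilde h(\Phi(z^*)),z^*-p\rangle>0$. Since $p\in\mathcal P$, this contradicts minimality. ∎

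### B.2 An Antithetic Version of Theorem 1

Let $\mathcal X$ be the compact set of pairs $(x,x')\in\mathbb R^n_+\times\mathbb R^n_+$ such that $|x|+|x'|=1$ and each of $x,x'$ has size at most $K$. On $\mathcal X$, "even" and "odd" refer to swapping $x$ and $x'$.

**Lemma 8.** *Let $\Phi:\mathcal X\to\mathbb R^k$ be continuous and even, and let $\Psi:\mathcal X\to\mathbb R^\ell$ be continuous and odd. If $k+\ell\le2K-1$, there is a finitely supported random pair in $\mathcal X$ with $\mathbb E(x+x')=\mathbf 1/n$, with $\Psi=0$, and with $\Phi$ constant.*

*Proof.* Suppose not. The set $Z=\Psi^{-1}(0)$ is nonempty, since it contains the pairs $(x,x)$. Apply Lemma 5 to $Z$ with $\pi=x+x'$ and $p=\mathbf 1/n$. Choose $Q=[-R,R]^k$ with $\Phi(\mathcal X)\subset\operatorname{int}Q$.

*Step 1: labels.* The open sets $O_i=\{y:h_i(y)-\langle h(y),p\rangle<\delta\}$ cover $Q$, because some coordinate of $h(y)$ is at most the average. Take a cubical grid on $Q$ so fine that, for each grid vertex, all cubes containing it lie in a single $O_i$. Label the vertex with such an $i$.

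For a closed face $F$ of the grid, let $I(F)$ be the set of labels of its vertices. Then $F'\subset F$ implies $I(F')\subset I(F)$. Also, $F\subset O_i$ for every $i\in I(F)$.

*Step 2: connectivity.* For nonempty $I$, let $\mathcal X(I)$ consist of the pairs supported in $I$. It is the join of two copies of the $(K-1)$-skeleton of the simplex on $I$. That skeleton is $(K-2)$-connected. The join of an $r$-connected and an $r'$-connected complex is $(r+r'+2)$-connected (Matoušek, 2003, §4.4). Hence $\mathcal X(I)$ is $(2K-2)$-connected. It is also invariant under the swap.

*Step 3: an equivariant map.* Give $S^\ell$ its usual decomposition into two antipodal cells of each dimension. We construct a continuous $\sigma:Q\times S^\ell\to\mathcal X$ such that $\sigma(y,-u)$ is the swap of $\sigma(y,u)$, and $\sigma(F\times S^\ell)\subset\mathcal X(I(F))$ for every grid face $F$.

Proceed by induction on the dimension of the product cells $F\times E$. Send a zero-dimensional cell to any point of $\mathcal X(I(F))$. The boundary of a higher cell is a sphere of dimension at most $k+\ell-1\le2K-2$, and by Step 1 it is already mapped into $\mathcal X(I(F))$. By Step 2 the map extends over the cell within $\mathcal X(I(F))$. In both cases, define $\sigma$ on the distinct cell $F\times(-E)$ by swapping.

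For $y\in F$, the probability vector $\pi(\sigma(y,u))$ is supported on indices $i$ with $y\in O_i$. Therefore
$$\langle h(y),\pi(\sigma(y,u))-p\rangle<\delta\qquad\text{for all }(y,u).\tag{2}$$

*Step 4: contradiction.* Lemma 6, applied to $\Phi\circ\sigma$ and $\Psi\circ\sigma$, gives $(y,u)$ with $\sigma(y,u)\in Z$ and $\Phi(\sigma(y,u))=y$. At this point (2) contradicts (1). ∎

### B.3 Proof for Lemma 1

**(a)** Take $K=K^*$. Let $\Phi$ have one coordinate per block:
$$\Phi_b=a(x)^b+a(x')^b\quad(b\text{ scalar}),\qquad \Phi_b=\|a(x)^b\|^2+\|a(x')^b\|^2\quad(b\text{ wide}).$$
Let $\Psi$ consist of $|x|-|x'|$ together with $\|a(x)^b\|^2-\|a(x')^b\|^2$ for each wide $b$. Then $k+\ell=B+B_2+1=\kappa+1\le2K-1$, so Lemma 8 applies.

Draw its pair, and let $w$ be $2x$ or $2x'$ by a fair coin. Then $|w|=1$, the size of $w$ is at most $K$, and $\mathbb Ew=\mathbf 1/n$.

In a wide block, $\|a(w)^b\|^2=2\Phi_b$ is constant. In a scalar block, the constant $\Phi_b$ equals its own mean $\bar a^b$. Hence $a(w)^b=\bar a^b\pm(a(x)^b-a(x')^b)$ with an independent fair sign.

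**(b)** For $z\in\mathcal P_K$, put $w_i=z_i/(np_i)$. Apply Theorem 1 with $\Phi_b(z)=\|a(w)^b\|^2$ for all $B$ blocks. The resulting design is balanced, and the bounds on $|w|$ follow from $|z|=K$.

At most $B+1$ coordinates of $z$ are fractional. If any are, then at most $K-1$ coordinates equal one. The size is therefore at most $K+B$. ∎

## C Proof for the AdamNR Convergence Rate

Constants $c,C>0$ depend only on the quantities listed in Theorem 2. Designs have finite support, so the history up to any time takes finitely many values and no measurability issue arises.

### C.1 Proof for Lemma 2

If $\|x_j^b\|=y$ almost surely, then $r^b(x)=y\le G$, and $\mathbb EU(x)^b=\bar a^b/(y+\epsilon)$.

Now let $b$ be a symmetric scalar block. Fix $j$ and condition on all $x_i$ with $i\ne j$. Then $x_j^b/(r^b(x)+\epsilon)=\varphi(x_j^b)$, where
$$\varphi(z)=\frac z{r(z)+\epsilon},\qquad r(z)=\sqrt{\omega z^2+V},\qquad \omega=(1-\beta_2)\beta_2^j,\qquad 0\le V\le(1-\omega)G^2 .$$
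The function $\varphi$ is odd and continuously differentiable. On $[-G,G]$ we have $\omega z^2\le r^2\le G^2$, so
$$\varphi'(z)=\frac1{r+\epsilon}-\frac{\omega z^2}{r(r+\epsilon)^2}\in\Big[\frac\epsilon{(G+\epsilon)^2},\frac1\epsilon\Big],$$
where the second fraction is read as zero if $r=0$.

Write $x_j^b=\bar a^b+\xi$ with $\xi$ symmetric. Then
$$\mathbb E\varphi(x_j^b)=\tfrac12\mathbb E\big[\varphi(\xi+\bar a^b)-\varphi(\xi-\bar a^b)\big].$$
Both arguments lie in $[-G,G]$. By the mean value theorem, this expectation is $\bar a^b$ times a number in the displayed interval. Average over the conditioning, and then over $j$ with weights $(1-\beta_1)\beta_1^j$. ∎

### C.2 Proof for Lemma 3

Write $A=A_s$, $e=e_s$ and $\mu=\nabla f(\theta_s)$. Sums over $t$ run over the phase unless limits are shown. Since $s^{1/4}\le\tau\le\min\{s,2s^{1/4}\}$,
$$cs^{-1/4}\le A\le Cs^{-1/4},\qquad\alpha_s\le CA^2,\qquad\alpha_s^2\tau\le CA^3 .\tag{3}$$
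Lemma 7 gives $\|\theta_t-\theta_s\|\le CA$ throughout the phase.

**Comparison process.** For $t$ in the phase, put $\hat g_t=a(w_t)$. For all integers $t<s$, let $\hat g_t$ be additional conditionally independent copies of $a(w_s)$. Set $\hat u_t=U(\hat g_t,\hat g_{t-1},\dots)$. By Lemma 2, $\mathbb E_s\hat u_t=\Lambda\bar a$, with the same $\Lambda$ for every $t$.

Cauchy–Schwarz and unbiasedness give
$$\mathbb E_s\Big\|\sum_iw_{t,i}(\nabla f_i(\theta_s)-a_i)\Big\|^2\le W\,\mathbb E_s\sum_iw_{t,i}\|\nabla f_i(\theta_s)-a_i\|^2=We^2 .$$
With smoothness, this yields $(\mathbb E_s\|g_t-\hat g_t\|^2)^{1/2}\le C(A+e)$ within the phase. At times before the phase, the inputs to $u_t$ and $\hat u_t$ differ by at most $2G$. Lemma 7 and Minkowski's inequality now give
$$(\mathbb E_s\|u_t-\hat u_t\|^2)^{1/2}\le C(A+e)+C\rho^{t-s}.\tag{4}$$

**Decomposition.** We have $\theta_{s+\tau}-\theta_s=-(A\Lambda\mu+\Xi+R)$, where
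$$\Xi=\sum_t\alpha_t(\hat u_t-\Lambda\bar a),\qquad R=A\Lambda(\bar a-\mu)+\sum_t\alpha_t(u_t-\hat u_t).$$
From $\|\bar a-\mu\|\le e$, (3) and (4), we obtain $(\mathbb E_s\|R\|^2)^{1/2}\le CA(A+e)$.

Next, $\mathbb E_s\Xi=0$. By Lemma 7, changing one input $\hat g_j$ changes $\Xi$ by at most $C\alpha_s\rho^{\max\{s-j,0\}}$. The inputs are independent, so the Efron–Stein inequality, summed over coordinates, gives $\mathbb E_s\|\Xi\|^2\le C\alpha_s^2\tau\le CA^3$.

**Descent.** Smoothness and the bounds on $\Lambda$ imply
$$\mathbb E_sf(\theta_{s+\tau})\le f(\theta_s)-cA\|\mu\|^2+CA\|\mu\|(A+e)+C\big(A^2\|\mu\|^2+A^3+A^2(A+e)^2\big).$$
Use $A^2\|\mu\|^2\le LA^2\|\mu\|$ and $A\le C$. Young's inequality, applied to $A\|\mu\|(A+e)$, then gives the first claim.

**Accuracy of the table.** Since $w_{t,i}\le W$ has conditional mean $1/n$, sample $i$ is selected at each step with conditional probability at least $1/(nW)$. Let $s-D_i$ be its last selection before $s$, with $D_i=s$ if there is none. Then $\mathbb P(D_i>j)\le(1-1/(nW))^j$, so $\mathbb ED_i^2\le2n^2W^2$.

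If $D_i<s$, then
$$\|a_i-\nabla f_i(\theta_s)\|\le C\sum_{t=s-D_i}^{s-1}t^{-1/2}\le CD_i/\sqrt s .$$
If $D_i=s$, the error is at most $L\le LD_i/\sqrt s$. Hence $\mathbb Ee^2\le Cn^2/s$. Finally, $e\le2L$ always. ∎

### C.3 Proof for Theorem 2

Within each phase, smoothness gives $\sum_t\alpha_t\|\nabla f(\theta_t)\|^2\le2A_s\|\nabla f(\theta_s)\|^2+CA_s^3$. Sum Lemma 3 over the phases with $s\le T$, all of which end by time $2T$. Using (3),
$$\sum_{t\le T}\alpha_t\mathbb E\|\nabla f(\theta_t)\|^2\le C(f(\theta_1)-f_*)+C\sum_{t\le2T}\Big(\frac1t+\frac{\min\{1,n^2/t\}}{\sqrt t}\Big).$$
The last sum is $O(n+\log T)$. Since $\alpha_t\ge\alpha/\sqrt T$ for $t\le T$, the bound follows. Lemma 1(a) supplies the designs of size $K^*$. ∎

## D Proofs for the Lower Bounds

### D.1 From Drift to Divergence

**Lemma 9.** *Let $a$ be a table with $\bar a=0$, and let $q\in\mathbb R^d$ and $c_0>0$. Suppose that every $(K,W_0,W)$-sampler satisfies*
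$$\mathbb E\langle q,U(a(w_t),\dots,a(w_1),0,\dots)\rangle\le-c_0\qquad\text{for all }t.\tag{5}$$
*Then, for sufficiently small $\delta>0$, Adam diverges under every such sampler on the losses*
$$f_i(\theta)=\langle a_i,\theta\rangle+\delta\sqrt{1+\|\theta\|^2}.$$
*A single $\delta$ works for all decay rates with $\rho\le1/2$ that satisfy (5).*

*Proof.* These losses are convex and satisfy Assumptions 1–2. Their mean is $f=\delta\sqrt{1+\|\theta\|^2}$, whose unique minimizer is $0$.

Since $\|g_t-a(w_t)\|\le W\delta$, Lemma 7 shows that $u_t$ is within $O(\delta/(1-\rho))$ of the update in (5). For small $\delta$, therefore, $\mathbb E\langle q,u_t\rangle\le-c_0/2$. It follows that $\mathbb E\langle q,\theta_t\rangle\ge c\sqrt t$ for large $t$, and so $\mathbb Ef(\theta_t)\to\infty$.

The updates are bounded, so $|\langle q,\theta_t\rangle|\le C\sqrt t$ surely. Thus $\langle q,\theta_t\rangle\ge c\sqrt t/2$ with probability at least $c/(2C)$. Since $\|\nabla f(\theta)\|\to\delta$ as $\|\theta\|\to\infty$, the claim about gradients follows. ∎

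### D.2 Proof for Theorem 3

**The table.** Let $\kappa'=\min\{\kappa,2K\}$. Choose $\kappa_b\le2$ coordinates from each block $b$, with $\sum_b\kappa_b=\kappa'$. Assign a distinct sample to each chosen coordinate, and call the other $n-\kappa'$ samples *unassigned*.

Define the table through the linear map $w\mapsto a(w)$. It vanishes on the coordinates not chosen. On the chosen coordinates of block $b$, it equals
$$
\lambda\big(w_i-|w|/n\big)\qquad\text{if }\kappa_b=1\text{, with assigned sample }i,
$$
$$
\lambda\big(w_i+w_j-2|w|/n,\ \ M(w_i-w_j)\big)\qquad\text{if }\kappa_b=2\text{, with assigned samples }i,j .
$$
Then $\bar a=0$. Let $q^b$ be $\kappa_b$ times the unit vector of the first chosen coordinate, with $q^b=0$ if $\kappa_b=0$. Put
$$D(w)=\sum_b\frac{\langle q^b,a(w)^b\rangle}{\|a(w)^b\|+\epsilon}.$$

**One batch.** Fix $\eta>0$, and suppose the batch contains $k_b$ of the samples assigned to $b$. For large $M$ and $\lambda$, block $b$ contributes at most $2k_b-\kappa_b+\eta$ to $D(w)$. There are three cases.

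- If $k_b=\kappa_b$, the contribution is at most $\|q^b\|=\kappa_b$.
- If $k_b=0<\kappa_b$, the first coordinate is at most $-\lambda W_0/n$ and the others vanish. The contribution is at most $-\kappa_b+\eta$ for large $\lambda$.
- If $k_b=1$ and $\kappa_b=2$, say $w_i>0=w_j$. The first coordinate is at most $\lambda w_i$, and the norm is at least $\lambda Mw_i$. The contribution is at most $2/M\le\eta$.

**Expectation.** Let $E$ be the event that the batch contains an unassigned sample. Then $\sum_bk_b\le K-\mathbf 1_E$. The total weight of the unassigned samples has conditional mean $1-\kappa'/n$ and is at most $W\mathbf 1_E$. Consequently,
$$\mathbb E[D(w_t)\mid\text{past}]\le2K-\kappa'-\frac2W\Big(1-\frac{\kappa'}n\Big)+B\eta .\tag{6}$$
In case (i), the right side is $-\frac2W(1-2K/n)+B\eta$. In case (ii), it is $-(1-2\kappa/n)+B\eta$. Both are negative for small $\eta$.

**Conclusion.** When $\beta_1=\beta_2=0$, inequality (6) gives (5). For a sequence bounded by $G$, we have $\|m(x)-x_0\|\le2\beta_1G$ and $|r^b(x)-\|x_0^b\||\le\sqrt{\beta_2}\,G$. So (5) holds with a common $c_0$ for all sufficiently small decay rates. Lemma 9 completes the proof. ∎

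### D.3 Proof for Proposition 4

**(a)** The gradients at the minimizer are the vectors $a_i$. Let $x_j=a(w_j)$ be independent, and abbreviate $m=m(x)$ and $r^b=r^b(x)$. With parameter $\epsilon'$, the limiting mean update in block $b$ is $\mathbb E[m^b/(r^b+\epsilon')]$. This is analytic in $\epsilon'>0$.

Suppose the mean update vanishes for uncountably many $\epsilon'$. Then it vanishes identically. Expanding at infinity gives $\mathbb E[m^b(r^b)^j]=0$ for all $j\ge0$. Hence $\mathbb E[m^b\exp(-s(r^b)^2/(1-\beta_2))]=0$ for all $s\ge0$. By independence, this says
$$\sum_{j\ge0}\beta_1^j\psi(s\beta_2^j)=0,\qquad\text{where }\ \psi(s)=\frac{\mathbb E[x_0^be^{-s\|x_0^b\|^2}]}{\mathbb Ee^{-s\|x_0^b\|^2}} .$$
Subtracting $\beta_1$ times the same identity at $s\beta_2$ gives $\psi\equiv0$. Thus $\mathbb E[x_0^b\|x_0^b\|^{2j}]=0$ for all $j$. By polynomial approximation, $\mathbb E[x_0^b/(\|x_0^b\|+\epsilon)]=0$ in every block. Then $\mathbb ED(w)=0$, contradicting (6).

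**(b)** Choose one coordinate in each block $b=1,\dots,B$, and let $q$ be the indicator of these coordinates. Put
$$z(w)=\frac n{n-B}\sum_{i>B}w_i\in[0,2W].$$
Let $a(w)$ equal $\epsilon(nw_b-z(w))$ on the chosen coordinate of block $b$, and zero elsewhere. Then $\bar a=0$, and both $nw_{t,b}$ and $z_t=z(w_t)$ have conditional mean one.

Write $x_t^b=nw_{t,b}-z_t$, and let $r_t^b$ be the root second moment of this sequence. The inner product in (5) equals $(1-\beta_1)Y_t$, where
$$Y_t=\sum_{j<t}\sum_b\frac{\beta_1^jx_{t-j}^b}{r_t^b+1}.$$
For each $j$, at most $K$ blocks have $w_{t-j,b}>0$. Each of these terms is at most $\nu^j/\sqrt{1-\beta_2}$.

All other terms are nonpositive, and among them we keep only those with $j=0$. Each kept term is at most $-z_t/(r^b_{t-1}+2W+1)$, a number in $[-1,0]$. Extending this last sum to all blocks therefore costs at most $K$. Thus
$$Y_t\le\frac{2K}{(1-\nu)\sqrt{1-\beta_2}}-\sum_b\frac{z_t}{r_{t-1}^b+2W+1}.$$
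Since $\mathbb E|x_t^b|\le2$, we have $\mathbb Er_{t-1}^b\le2\sqrt{1-\beta_2}\sum_j\beta_2^{j/2}\le4/\sqrt{1-\beta_2}$. Conditioning on the past and applying Jensen's inequality gives
$$\mathbb EY_t\le\frac{2K}{(1-\nu)\sqrt{1-\beta_2}}-\frac{B\sqrt{1-\beta_2}}{7W}<0 .$$
This is (5), and Lemma 9 applies. ∎
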